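# PARBAL: An Estimator for Policy Values and Treatment Effects under Low-Order Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medical studies and recommender systems use logged decisions to estimate the value of a policy that was never run. The standard theory requires overlap: each relevant action must have been plausible given the whole context vector. In high dimensions this requirement is known to be very restrictive. We determine how much overlap is needed when the expected reward of each action is a $\beta$-smooth function of $k$ unknown coordinates out of $D$. The context distribution and the logging policy are unknown, and the logging policy may be deterministic. We assume overlap only given sets of at most $m$ coordinates. If $m<2k$, the value is not identified. If $m\ge 2k$ and $\beta>k/2$, the minimax error from $n$ samples is, up to constants and until it reaches order one,
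$$\frac1{\sqrt n}+\sqrt{\frac{\log D}{mn}}+\frac{\log D}{n}.$$
For $\beta\le k/2$ a term $n^{-\beta/k}$ is added, and the bounds match within a factor $\log n$. Thus overlap of order $2k$ is the threshold for identification, and order $\log D$ is the threshold for the parametric rate. Our estimator compares pairs of candidate coordinate sets by the minimum variation rule of Tekin and van der Schaar. It does not need to know the order of overlap, and it returns a confidence interval that is valid at every sample size.

## I. Introduction

Hospitals, online platforms and public agencies keep records of their decisions. Each record holds a context, an action and a reward. A basic learning problem is to use these records to estimate the average reward of a different policy. Estimating an average treatment effect is the best known case.

Two conditions are usually imposed. The context must contain every confounder, and the logged actions must overlap with those of the target policy given the context. These conditions conflict. Recording more variables makes the first more credible, but it also makes the logged action more predictable. D'Amour, Ding, Feller, Lei and Sekhon [2] showed that strict overlap in high dimensions forces the covariates to be either strongly correlated or nearly balanced on average.

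They also discuss a way out. If the outcome depends on the context through a low-dimensional summary, overlap given that summary is enough [3]. They call for methods that remove information about the assignment from the covariates while preserving unconfoundedness [2, Secs. 4.2 and 5.2 of the arXiv version]. The summary, however, is rarely known, and it must be learned from the same poorly overlapping data. This leaves two questions. How much overlap is needed when the summary is unknown? What accuracy is then possible?

We answer both for summaries that consist of a few coordinates. To make the questions precise, we say that there is *overlap of order $m$* if overlap holds given any $m$ coordinates. A physician who treats exactly those patients whose total score on a thousand measurements is high leaves no overlap in the usual sense. Yet any five measurements may say little about who was treated.

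Our starting point is RELEAF, an online bandit algorithm of Tekin and van der Schaar [1]. A reward estimate based on the wrong $k$ coordinates is confounded. An estimate based on the union of two candidate sets is sound if either set is right. RELEAF therefore selects the candidate whose estimates vary least over its unions with other candidates. The selected set may be wrong, but it shares an estimate with the right set, and that suffices. We apply this rule to policy values. It needs no accurate estimate of the reward function, so it can beat the regression rate.

The contributions are as follows.

- We show that overlap of order $2k$ identifies the value and that order $2k-1$ does not.
- We propose *PAirwise Relevance BALancing* (PARBAL) and bound its error for every order $m\ge2k$. It comes with a finite-sample confidence interval, and a variant is asymptotically normal.
- We prove lower bounds that match in $n$, $D$ and $m$ jointly. They match up to constants for $\beta>k/2$, and up to a factor $\log n$ otherwise.
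- We show that for fixed $m$ and $D\ge n$, no estimator that is linear in the rewards is uniformly consistent.

Section II reviews related work and Section III states the problem. Section IV gives the estimator and the main results. Section V works out two examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Estimation with limited overlap

Hansen [3] identified treatment effects under overlap given a prognostic score. Methods that estimate a reduced adjustment from data are developed in [4], [5]. They do not give minimax rates in growing dimension, and Lemma 1 shows that overlap given an *unknown* score is not sufficient by itself. Other work extrapolates into regions without overlap, using a known kernel class [6], Lipschitz continuity [7], or polynomial approximation of the treatment effect [8]. To our knowledge, neither the required order of overlap nor its effect on the rate has been determined before.

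### B. Balancing weights and sparse models

Weights that minimize worst-case imbalance over a function class are studied in [9]–[11]. They attain the rate $n^{-1/2}$ without a propensity model when the relevant coordinates are known and the reward is smooth enough. We borrow their objective, and their device of comparing the optimized weights with the true importance weights. With unknown coordinates, a single weight vector fails (Lemma 2).

For sparse *linear* rewards, Athey, Imbens and Wager [12] obtain the parametric rate under conditions on the full context vector. In sparse linear regression, Cai and Guo [13] found that a single coefficient and a dense functional have different rates. At fixed sparsity these rates correspond to the two ends, $m=D$ and $m=2k$, of our formula.

For nonparametric rewards one can plug in a sparse regression estimate. This gives the regression rate of Yang and Tokdar [14], which is polynomially slower than $n^{-1/2}$ for every $\beta$. Table I compares the guarantees.

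**Table I. Guarantees without a propensity model, for fixed $k$ and $\beta>k/2$.**

| | Rewards | Relevant coordinates | Overlap | Error |
|---|---|---|---|---|
| Balancing [9]–[11] | smooth | known | given those coordinates | $n^{-1/2}$ |
| Residual balancing [12] | linear | unknown | conditions on the full context | $n^{-1/2}$ if $\log D\ll\sqrt n$ |
| Plug-in regression [14] | smooth | unknown | order $2k$ | $n^{-\frac{\beta}{2\beta+k}}+\sqrt{\frac{\log D}{n}}$ |
| This paper | smooth | unknown | any order $m\ge 2k$ | $n^{-1/2}+\sqrt{\frac{\log D}{mn}}+\frac{\log D}n$ (minimax) |

### C. Selection by pairwise comparison

Our selection rule is that of [1]. Related rules appear in adaptive function estimation [15] and in batch reinforcement learning [16]. The closest statistical results are those of Cai and Low [17] and of Juditsky and Nemirovski [18]. They estimate a linear functional over a union of convex sets from one affine estimate per pair of sets. Their general guarantees lose a factor that grows with the logarithm of the number of sets. Whether that factor is necessary is exactly what the order of overlap decides.

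To remove it, we keep all pairwise weights close to one common vector, whose noise then cancels in every comparison. We prove that such a vector exists by an energy increment argument, as used in weak regularity [19] and correlation rounding [20].

### D. Lower bounds

The smoothness threshold $k/2$ agrees with the one in Robins et al. [21] for known coordinates and a propensity score with no smoothness. Our nonparametric lower bound uses Poisson moment matching [22], which was applied to treatment effects with discrete covariates in [23]. The other lower bounds use Le Cam's mixture method.

## III. Problem Formulation and Preliminaries

### A. Notation

For $U\subseteq\{1,\dots,D\}$, $x_U$ is the subvector of $x$ with coordinates in $U$. Let $\mathcal V$ be the family of $k$-element sets of coordinates, called *tuples*, and let $M=|\mathcal V|\le D^k$. For $y,z\in\mathbb R^n$, put $\langle y,z\rangle=\frac1n\sum_iy_iz_i$ and $\|y\|^2=\langle y,y\rangle$. Inside these expressions, a function stands for its vector of values on the sample.

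Let $b=\lceil\beta\rceil-1$ and $L\ge1$. The Hölder ball $\mathcal H$ consists of the functions on $[0,1]^k$ whose partial derivatives of orders $0,\dots,b$ are bounded by $L$, and whose derivatives of order $b$ are $(\beta-b)$-Hölder with constant $L$. It is convex, symmetric and compact in the supremum norm. Its covering numbers in that norm satisfy $\log N(\varepsilon)\lesssim\varepsilon^{-k/\beta}$ [24, Thm. 2.7.1].

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $k$, $\beta$, $L$, the number of actions, and the overlap constant $\eta$ below. Throughout, $n\ge2$ and $D\ge2k$.

### B. Problem formulation

The learner observes $n$ i.i.d. copies $(X_i,A_i,Y_i)$ of a context $X\in[0,1]^D$, an action $A$ in a finite set $\mathcal A\supseteq\{0,1\}$, and a reward $Y\in[0,1]$. We call $(X_i,A_i)_{i\le n}$ the *design*. Action $a$ has expected reward $\mu(a,x)\in[0,1]$ in context $x$. There is no unobserved confounding, so $\mathrm E[Y\mid X,A]=\mu(A,X)$. Given a target policy $\pi(a\mid x)$, which may use all $D$ coordinates, the learner must estimate
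$$V=\mathrm E\sum_{a}\pi(a\mid X)\,\mu(a,X).$$

**Assumption (Relevance).** For each $a$ there are an unknown tuple $\mathcal R(a)\in\mathcal V$ and an unknown $g_a\in\mathcal H$ with $\mu(a,x)=g_a(x_{\mathcal R(a)})$.

**Assumption (Overlap of order $m$).** For a constant $\eta\in(0,1/2)$, every action $a$ and every $U$ with $|U|\le m$,
$$\mathrm P(A=a\mid X_U)\ \ge\ \eta\,\mathrm E[\pi(a\mid X)\mid X_U]\quad\text{almost surely}.$$

The case $m=D$ is ordinary strict overlap. Nothing else is assumed about the law of $(X,A)$. The minimax error is
$$\mathrm{Risk}(n,D,m)=\sup_\pi\ \inf_{\hat V}\ \sup\ \mathrm E|\hat V-V|,$$
where the inner supremum is over all instances that satisfy both assumptions.

With two actions, the average treatment effect $\mathrm E[\mu(1,X)-\mu(0,X)]$ is the difference between the values of two constant policies. The overlap condition then reads $\eta\le \mathrm P(A=1\mid X_U)\le1-\eta$. All our upper and lower bounds on the error also hold for this estimand.

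## IV. Estimation with an Unknown Relevance Relation

### A. Pairwise Relevance Balancing

PARBAL treats each action $a$ separately. Let $\pi_a=\pi(a\mid\cdot)$, and let $\mathcal W$ be the space of vectors $w\in\mathbb R^n$ with $w_i=0$ whenever $A_i\ne a$. The *imbalance* of $w$ on the tuple $u$ is
$$b_u(w)=\sup_{g\in\mathcal H}\Big|\frac1n\sum_{i}\big(w_i-\pi_a(X_i)\big)\,g(X_{i,u})\Big|.$$
If $u=\mathcal R(a)$, it bounds the conditional bias of the weighted reward $\langle w,Y\rangle$.

A *weight system* consists of a base vector $w^0\in\mathcal W$ and vectors $w^{uv}=w^{vu}\in\mathcal W$ for all $u,v\in\mathcal V$. For a confidence parameter $\delta\in(0,1/2]$, define
$$\lambda_0=\sqrt{\frac{\log(6|\mathcal A|/\delta)}{2n}},\qquad \lambda_1=\sqrt{\frac{\log(6|\mathcal A|M/\delta)}{2n}},$$
$$\Delta=\max_{u,v\in\mathcal V}\Big\{b_u(w^{uv})+\lambda_1\|w^{uv}-w^0\|\Big\}.\tag{1}$$
The maximum is over ordered pairs, so $w^{uv}$ must balance both $u$ and $v$.

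> **PARBAL.** Input: the data, $\pi$, $k$, $\beta$, $L$, $\delta$.
>
> For each action $a$:
> 1. Using only the design, find a weight system that minimizes $\lambda_0\|w^0\|+2\Delta$. Call the minimum $\Gamma_a$.
> 2. Compute $\hat\theta^{uv}=\langle w^{uv},Y\rangle$ for all $u,v$.
> 3. Select a tuple $\hat u$ that minimizes the variation $\max_v\hat\theta^{uv}-\min_v\hat\theta^{uv}$.
> 4. Set $\hat\theta(a)=\frac12\big(\max_v\hat\theta^{\hat uv}+\min_v\hat\theta^{\hat uv}\big)$.
>
> Output $\hat V=\sum_a\hat\theta(a)$, clipped to $[0,1]$, and the radius $\hat\Gamma=\lambda_0+\sum_a\Gamma_a$.

The objective in Step 1 is continuous, convex and coercive. We take the minimizer of least Euclidean norm. For $\beta\le1$, the values of $g\in\mathcal H$ on the sample form a polytope with $O(n^2)$ constraints. Step 1 is then a second-order cone program of size polynomial in $n$ and $D^k$.

Step 3 is the rule of [1], but the estimates that it compares differ in two ways. First, RELEAF averages rewards over cells of dimension $2k$. We balance only functions of $x_u$ and functions of $x_v$, so the effective dimension remains $k$. Second, the large multiplier $\lambda_1$ applies only to the differences $w^{uv}-w^0$. These can be made smaller as the order of overlap grows.

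### B. Why are pairs of tuples required?

All our hard instances follow the same conventions. The target policy always selects action $1$, and the logged action lies in $\{0,1\}$. Rewards are Bernoulli, and $\mu(a,\cdot)=1/2$ for $a\neq1$. With $c=1-2\eta$, we verify overlap through the condition
$$1-c\ \le\ \frac{\mathrm P(A=0\mid X_U)}{\mathrm P(A=1\mid X_U)}\ \le\ 1+c.\tag{2}$$
This condition passes to subsets of $U$ and implies $\eta\le\mathrm P(A=1\mid X_U)\le1-\eta$. The instances are therefore equally hard for the average treatment effect.

**Lemma 1.** *If $m<2k$, there are two instances that satisfy both assumptions, generate the same data distribution, and have values that differ by a constant. Hence $\mathrm{Risk}(n,D,m)\gtrsim1$.*

*Proof.* Take disjoint tuples $u,v$, and let $\chi_u(x)=\prod_{j\in u}(2x_j-1)$, with $\chi_v$ defined likewise. Let $A$ be a fair coin.

- Given $A=1$, the pair $(\chi_u,\chi_v)$ is $(1,1)$ or $(-1,-1)$ with equal probability.
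- Given $A=0$, it is $(1,-1)$ with probability $(1+c)/2$ and $(-1,1)$ otherwise.

Draw $X_{u\cup v}$ uniformly from the binary vectors with these parities, and set the other coordinates to zero.

A set $U$ of size less than $2k$ misses a coordinate of $u$ or of $v$, say of $v$. Then $X_{U\cap v}$ is independent of $(A,X_u)$. The odds in (2) given $(X_u,X_{U\cap v})$ equal $1\pm c$, so (2) holds for $U$. The other case is symmetric.

For a small constant $\alpha>0$, both $\frac12+\alpha\chi_u$ and $\frac12+\alpha\chi_v$ are admissible choices of $\mu(1,\cdot)$. They agree whenever $A=1$, so they generate the same data. Since $\mathrm E\chi_u=c/2=-\mathrm E\chi_v$, their values differ by $\alpha c$. ∎

Even with enough overlap, no single weight vector can replace the comparisons.

**Lemma 2.** *Let $D\ge n$. Every estimator $w_0+\sum_iw_iY_i$ whose coefficients depend only on the design has worst-case expected error at least $c/(128m)$ under the two assumptions.*

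*Proof.* See Appendix E. ∎

This covers importance weighting with any estimated propensity score, matching on covariates, and all balancing weights computed without the rewards.

### C. Error analysis of PARBAL

The first theorem needs no overlap. When overlap is poor, the reported radius is large.

**Theorem 1.** *Under the Relevance Assumption, $\mathrm P(|\hat V-V|\le\hat\Gamma)\ge1-\delta$.*

*Proof.* See Appendix A. ∎

The next theorem bounds the radius and the expected error. Define
$$\psi=\frac1{\sqrt n}+\sqrt{\frac{\log D}{mn}}+\frac{\log D}n,\qquad
\rho_n=\begin{cases}n^{-2\beta/(2\beta+k)},&\beta>k/2,\\ n^{-1/2}\log n,&\beta=k/2,\\ n^{-\beta/k},&\beta<k/2.\end{cases}$$
Note that $\rho_n=o(n^{-1/2})$ when $\beta>k/2$.

**Theorem 2.** *Suppose that both assumptions hold with $m\ge2k$, and let $\ell=\log(D/\delta)$. With probability at least $1-|\mathcal A|/n$,*
$$\hat\Gamma\ \lesssim\ \sqrt{\frac{\log(1/\delta)}n}+\sqrt{\frac{\ell}{mn}}+\frac\ell n+\rho_n.$$
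*If PARBAL is run with $\delta=1/2$, then $\mathrm E|\hat V-V|\lesssim\min\{1,\psi+\rho_n\}$.*

*Proof.* See Appendix B. ∎

PARBAL attains these bounds without knowing $m$ or $\eta$. It needs no lower bound on the influence of a relevant coordinate, and it need not recover $\mathcal R(a)$.

When $m$ is much larger than $\log D$, selection has no first-order effect. We state this for the value on the sampled contexts,
$$V_n=\frac1n\sum_{i}\sum_a\pi(a\mid X_i)\,\mu(a,X_i).$$

**Theorem 3.** *Modify Step 1 to minimize $\Delta$ subject to $0\le w^0_i\le1/\eta$, fix $\delta$, and omit the clipping. Consider a sequence of instances that satisfy both assumptions with $\beta>k/2$ and $\log D=o(\min\{m,\sqrt n\})$. Suppose that $\mathrm{Var}(Y\mid X,A)$ is bounded below by a positive constant. Let $\omega$ be the sum of the base vectors over all actions, and let $\sigma_n^2=\frac1n\sum_i\omega_i^2\,\mathrm{Var}(Y_i\mid X_i,A_i)$. Then*
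$$\sqrt n\,(\hat V-V_n)/\sigma_n\ \Rightarrow\ \mathcal N(0,1).$$

*Proof.* See Appendix C. ∎

### D. The minimax rate for every order of overlap

**Theorem 4.** *For all $2k\le m\le D$,*
$$\min\big\{1,\ \psi+(n\log n)^{-\beta/k}\big\}\ \lesssim\ \mathrm{Risk}(n,D,m)\ \lesssim\ \min\{1,\ \psi+\rho_n\}.$$
*In particular, if $\beta>k/2$, then*
$$\mathrm{Risk}(n,D,m)\ \asymp\ \min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{\log D}{mn}}+\frac{\log D}n\Big\}.$$

*Proof.* The upper bound is Theorem 2. The lower bound is proved in Appendix D. ∎

**Remark 1.** For $\beta>k/2$, the rate $n^{-1/2}$ is attainable if and only if $m\ge 2k$ and $\log D=O(\min\{m,\sqrt n\})$. Overlap of order $\log D$ already gives the same rate as overlap given the entire context.

**Remark 2.** For $\beta\le k/2$, the two bounds differ by at most a factor of order $\log n$. We have not closed this gap.

## V. Examples

### A. A deterministic logging policy

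Let $X$ be uniform on $[0,1]^D$, and let $A=1$ exactly when $\sum_jX_j\ge D/2$. Every propensity score is zero or one, so trimming extreme scores would discard the whole sample. Take $m=\lfloor\sqrt D/4\rfloor$. For $|U|\le m$, each action has conditional probability at least
$$\mathrm P\Big(\sum_{j\notin U}(X_j-\tfrac12)\ge\tfrac{\sqrt D}8\Big).$$
By the central limit theorem this exceeds $0.3$ for large $D$. Overlap of order $m$ therefore holds with $\eta=0.3$. If $\beta>k/2$ and $\log D\le\sqrt n$, PARBAL estimates the average treatment effect at the rate $n^{-1/2}$.

### B. One Lipschitz coordinate per action

Take $k=\beta=1$, the main reward model of [1], and suppose that $D$ is polynomial in $n$. Overlap given single coordinates does not identify the value. Overlap given pairs yields the optimal error $\sqrt{(\log D)/n}$, whereas the plug-in guarantee is $n^{-1/3}$. Overlap of order $\log D$ yields $n^{-1/2}$.

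## VI. Conclusion

We determined how much overlap is needed for off-policy evaluation when each reward depends smoothly on $k$ unknown coordinates. Order $2k$ is the threshold for identification. Beyond it, the cost of not knowing the coordinates falls as $m^{-1/2}$, until it reaches the level seen under full overlap. The minimum variation rule attains these rates when it is applied to balancing weights with a common base. Open questions include the logarithmic gap for $\beta\le k/2$, the sharp dependence on $k$ and $\eta$, and whether the enumeration of all pairs of tuples can be avoided.

## References

[1] C. Tekin and M. van der Schaar, "RELEAF: An algorithm for learning and exploiting relevance," *IEEE J. Sel. Topics Signal Process.*, 2015. arXiv:1502.01418.

[2] A. D'Amour, P. Ding, A. Feller, L. Lei and J. Sekhon, "Overlap in observational studies with high-dimensional covariates," *J. Econometrics*, 2021. arXiv:1711.02582.

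[3] B. Hansen, "The prognostic analogue of the propensity score," *Biometrika*, 2008.

[4] M. van der Laan and S. Gruber, "Collaborative double robust targeted maximum likelihood estimation," *Int. J. Biostat.*, 2010.

[5] W. Luo, Y. Zhu and D. Ghosh, "On estimating regression-based causal effects using sufficient dimension reduction," *Biometrika*, 2017.

[6] W. Mou, P. Ding, M. Wainwright and P. Bartlett, "Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency," arXiv:2301.06240.

[7] S. Khan, M. Saveski and J. Ugander, "Off-policy evaluation beyond overlap: Partial identification through smoothness," arXiv:2305.11812.

[8] "Extrapolation beyond overlap: Minimax risk and model sensitivity," arXiv:2612.45279.

[9] N. Kallus, "Generalized optimal matching methods for causal inference," *JMLR*, 2020.

[10] T. Armstrong and M. Kolesár, "Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness," *Econometrica*, 2021.

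[11] D. Hirshberg and S. Wager, "Augmented minimax linear estimation," *Ann. Statist.*, 2021.

[12] S. Athey, G. Imbens and S. Wager, "Approximate residual balancing: Debiased inference of average treatment effects in high dimensions," *J. R. Stat. Soc. B*, 2018.

[13] T. Cai and Z. Guo, "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity," *Ann. Statist.*, 2017.

[14] Y. Yang and S. Tokdar, "Minimax-optimal nonparametric regression in high dimensions," *Ann. Statist.*, 2015.

[15] A. Goldenshluger and O. Lepski, "Universal pointwise selection rule in multivariate function estimation," *Bernoulli*, 2008.

[16] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," *ICML*, 2021.

[17] T. Cai and M. Low, "Minimax estimation of linear functionals over nonconvex parameter spaces," *Ann. Statist.*, 2004.

[18] A. Juditsky and A. Nemirovski, "Near-optimal recovery of linear and N-convex functions on unions of convex sets," *Inf. Inference*, 2020.

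[19] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[21] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart, "Semiparametric minimax rates," *Electron. J. Stat.*, 2009.

[22] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[23] Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy, "Causal inference with high-dimensional discrete covariates," arXiv preprint, 2024.

[24] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[25] M. Wainwright, *High-Dimensional Statistics*. Cambridge Univ. Press, 2019.

[26] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math.*, 2002.

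## Appendix A. Proof of Theorem 1

Fix an action $a$. Write $R=\mathcal R(a)$, $\xi_i=Y_i-\mu(A_i,X_i)$ and $\theta_n(a)=\langle\pi_a,\mu(a,\cdot)\rangle$, so that $V_n=\sum_a\theta_n(a)$. Define
$$E_a=\max_{v}\Big\{b_R(w^{Rv})+|\langle w^{Rv}-w^0,\xi\rangle|\Big\}.$$

**Lemma 3.** *For any weight system, Steps 2–4 give $|\hat\theta(a)-\theta_n(a)-\langle w^0,\xi\rangle|\le2E_a$.*

*Proof.* Let $y=\theta_n(a)+\langle w^0,\xi\rangle$. The weights vanish when $A_i\ne a$, so
$$\hat\theta^{Rv}-y=\langle w^{Rv}-\pi_a,\mu(a,\cdot)\rangle+\langle w^{Rv}-w^0,\xi\rangle.$$
Hence $|\hat\theta^{Rv}-y|\le E_a$ for every $v$. The variation of $R$ is thus at most $2E_a$, and so is that of $\hat u$. The midpoint $\hat\theta(a)$ is therefore within $E_a$ of $\hat\theta^{\hat uR}$. This number equals $\hat\theta^{R\hat u}$, which is within $E_a$ of $y$. ∎

Condition on the design. The weights are then fixed. The $\xi_i$ are independent and centered, and each lies in an interval of length one. By Hoeffding's lemma, $\langle z,\xi\rangle$ is sub-Gaussian with variance proxy $\|z\|^2/(4n)$ for every fixed $z$. By a union bound, with probability at least $1-2\delta/3$ we have, for all $a$ and $v$,
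$$|\langle w^0,\xi\rangle|\le\lambda_0\|w^0\|,\qquad|\langle w^{Rv}-w^0,\xi\rangle|\le\lambda_1\|w^{Rv}-w^0\|.$$
On this event $E_a\le\Delta$, and Lemma 3 gives $|\hat\theta(a)-\theta_n(a)|\le\Gamma_a$.

Hoeffding's inequality also gives $|V_n-V|\le\lambda_0$ with probability at least $1-\delta/3$. We sum over the actions and note that clipping cannot increase the error. This proves Theorem 1. ∎

For later use, the expected maximum of the absolute values of $M$ sub-Gaussian variables with variance proxy $\sigma^2$ is at most $\sigma\sqrt{2\log(2M)}$. Therefore
$$\mathrm E[E_a\mid\text{design}]\le\max_vb_R(w^{Rv})+\lambda_1\max_v\|w^{Rv}-w^0\|\le2\Delta.\tag{3}$$

## Appendix B. Proof of Theorem 2

### A. Preliminaries

Write $Pg$ and $P_ng$ for the population and sample means of $g(X,A)$. Let $\mathcal G$ be a class with $\|g\|_\infty\le B$, $Pg^2<\sigma^2$, and finite supremum-norm covering numbers $N(\varepsilon)$. Put $Z=\sup_{\mathcal G}|(P_n-P)g|$ and $I(x,y)=\int_x^y\sqrt{1+\log N(\varepsilon/2)}\,d\varepsilon$. We use three standard inequalities, each with an absolute constant $C$.

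- **Local maximal inequality** [24, Lemma 3.4.2]: $\mathrm EZ\le C\big(I(0,\sigma)/\sqrt n+B\,I(0,\sigma)^2/(\sigma^2n)\big)$.
- **Dudley's bound**, after symmetrization [25, Ch. 5]: $\mathrm EZ\le C\big(x+I(x,2B)/\sqrt n\big)$ for $0<x\le B$.
- **Talagrand's inequality** [26]: $Z\le C\big(\mathrm EZ+\sigma\sqrt{t/n}+Bt/n\big)$ with probability at least $1-e^{-t}$.

**Lemma 4.** *Let $t>0$, $s=\sqrt{\rho_n+t/n}$, $r\ge s$ and $B\ge1$. Suppose that $\|g\|_\infty\le B$ and $Pg^2\le B^2r^2$ on $\mathcal G$, and that $\log N(\varepsilon)\le B\varepsilon^{-k/\beta}$. Then $Z\le C_1rs$ with probability at least $1-e^{-t}$, where $C_1\ge1$ depends only on $B,k,\beta$.*

*Proof.* Take $\sigma=2Br$. If $\beta>k/2$, then
$$I(0,\sigma)\lesssim r+r^{1-k/(2\beta)}\lesssim r\sqrt{n\rho_n},$$
because $r\ge\sqrt{\rho_n}$ and $\rho_n^{-k/(4\beta)}=\sqrt{n\rho_n}\ge1$. The first inequality gives $\mathrm EZ\lesssim r\sqrt{\rho_n}+\rho_n$. If $\beta\le k/2$, the second inequality with $x=n^{-\beta/k}$ gives $\mathrm EZ\lesssim\rho_n$. In both cases $\mathrm EZ\lesssim rs$, and the third inequality completes the proof. ∎

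### B. A common base weight

Fix $a$, and let $T=\mathbf 1\{A=a\}$. For $|U|\le m$ define, with $0/0=0$,
$$f_U=\frac{\mathrm E[\pi_a\mid X_U]}{\mathrm P(A=a\mid X_U)},\qquad w_U=Tf_U.$$
By overlap we may take $0\le f_U\le1/\eta$. Conditioning on $X_U$ shows that
$$P[w_Uh]=P[\pi_ah]\quad\text{for every bounded function }h\text{ of }X_U.\tag{4}$$

**Lemma 5.** *There is a set $U$, not depending on the sample, such that for all $u,v\in\mathcal V$ the set $W=U\cup u\cup v$ satisfies $|W|\le m$ and*
$$P(w_W-w_U)^2\le\frac{4k}{\eta m}.$$

*Proof.* Let $\Phi(U)=Pw_U^2$. By (4), $0\le\Phi(U)\le\eta^{-1}Pw_U\le1/\eta$. For $U\subseteq W$ with $|W|\le m$, apply (4) to both sets with $h=f_U$:
$$P[w_Ww_U]=P[w_Wf_U]=P[\pi_af_U]=P[w_Uf_U]=\Phi(U).$$
Hence $P(w_W-w_U)^2=\Phi(W)-\Phi(U)$.

Let $q=\lfloor m/(2k)\rfloor\ge m/(4k)$ and $U_0=\emptyset$. For $0\le j<q$, let $U_{j+1}$ maximize $\Phi$ among the sets $U_j\cup u\cup v$. All these sets have at most $2kq\le m$ elements. The $q$ increments $\Phi(U_{j+1})-\Phi(U_j)$ sum to at most $1/\eta$, so one of them is at most $1/(\eta q)$. Take $U=U_j$ for that index. ∎

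### C. A good weight system

**Lemma 6.** *With probability at least $1-1/n$, there is a weight system for action $a$ with $0\le w_i^0\le1/\eta$ and*
$$\Delta\lesssim\rho_n+\frac\ell n+\sqrt{\frac\ell{mn}}.$$

*Proof.* Take $U$ from Lemma 5, and let $w^0$ be $w_U$ evaluated on the sample. Put $t=\log(3nM^2)$ and $s=\sqrt{\rho_n+t/n}$. Since $(\log n)/n\lesssim\rho_n$, we have $s^2\lesssim\rho_n+\ell/n$.

Fix an unordered pair $u,v$, possibly with $u=v$, and let $W=U\cup u\cup v$. Define
$$\mathcal F=\{x\mapsto g(x_u)+g'(x_v):g,g'\in\mathcal H\},\qquad\mathcal F(r)=\{h\in\mathcal F:P[Th^2]\le r^2\}.$$
The class $\mathcal F$ is convex and symmetric. Its members are functions of $X_W$ bounded by $2L$.

*Step 1: concentration.* For $h\in\mathcal F(r)$, (4) gives $P[(w_W-\pi_a)h]=0$ and $P[\pi_ah^2]=P[w_Wh^2]\le r^2/\eta$. Therefore
$$P[(w_W-\pi_a)^2h^2]\le2r^2/\eta^2,\qquad P[(Th^2)^2]\le4L^2r^2.$$
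The maps $h\mapsto(w_W-\pi_a)h$ and $h\mapsto Th^2$ are Lipschitz on $\mathcal F$ in the supremum norm. Lemma 4 thus applies to both images of $\mathcal F(r)$, with a constant $C_1$ that does not depend on $r$.

Set $r=2C_1s$, so that $C_1rs=r^2/2$. With probability at least $1-3e^{-t}$,
$$\sup_{\mathcal F(r)}|\langle w_W-\pi_a,h\rangle|\le\frac{r^2}2,\qquad\sup_{\mathcal F(r)}|(P_n-P)[Th^2]|\le\frac{r^2}2,\tag{5}$$
$$\|w_W-w^0\|^2\le\frac{8k}{\eta m}+\frac t{\eta^2n}.\tag{6}$$
Here (6) follows from Lemma 5 and Bernstein's inequality, in the form $P_ng\le2Pg+Bt/n$ for $0\le g\le B$. By a union bound, (5) and (6) hold for all pairs with probability at least $1-1/n$. We work on this event.

*Step 2: extension to all of $\mathcal F$.* We claim that
$$|\langle w_W-\pi_a,h\rangle|\le r^2/2+r\|Th\|\quad\text{for all }h\in\mathcal F.\tag{7}$$
For $h\in\mathcal F(r)$ this follows from (5). Otherwise let $\sigma^2=P[Th^2]>r^2$, and apply (5) to $(r/\sigma)h\in\mathcal F(r)$. The second inequality gives $\|Th\|^2\ge\sigma^2/2$. The first gives $|\langle w_W-\pi_a,h\rangle|\le r\sigma/2\le r\|Th\|$.

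*Step 3: correction of the weights.* The sample vectors of the functions in $\mathcal F$ form a compact convex set. By the minimax theorem and (7),
$$\min_{z\in\mathcal W,\ \|z\|\le r}\ \max_{h\in\mathcal F}\ \langle w_W+z-\pi_a,h\rangle=\max_{h\in\mathcal F}\big\{\langle w_W-\pi_a,h\rangle-r\|Th\|\big\}\le\frac{r^2}2.$$
Let $z$ attain the minimum, and set $w^{uv}=w^{vu}=w_W+z$. Since $\mathcal F$ is symmetric and $0\in\mathcal H$, both $b_u(w^{uv})$ and $b_v(w^{uv})$ are at most $r^2/2$. By (6), $\|w^{uv}-w^0\|\lesssim s+m^{-1/2}$. Thus
$$\Delta\lesssim s^2+\lambda_1s+\lambda_1m^{-1/2}.$$
The lemma follows because $\lambda_1^2\lesssim\ell/n$. ∎

### D. Completing the proof

With probability at least $1-|\mathcal A|/n$, the conclusion of Lemma 6 holds for every action. Step 1 of PARBAL minimizes over all weight systems, so
$$\Gamma_a\lesssim\lambda_0+\rho_n+\ell/n+\sqrt{\ell/(mn)}.$$
This gives the bound on $\hat\Gamma$.

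For the expected error, Lemma 3 and (3) give
$$\mathrm E\big[|\hat\theta(a)-\theta_n(a)|\ \big|\ \text{design}\big]\le\frac{\|w^0\|}{2\sqrt n}+4\Delta\le2\Gamma_a.$$
The event of Lemma 6 depends only on the design. Outside it, the error is at most one because of clipping. Finally, $\mathrm E|V_n-V|\le1/(2\sqrt n)$. Adding these contributions with $\delta=1/2$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

The system of Lemma 6 is feasible for the modified Step 1. Under the growth conditions, the optimal $\Delta$ is therefore $o_P(n^{-1/2})$ for each action. By (3) and the conditional Markov inequality, $E_a=o_P(n^{-1/2})$. Lemma 3 now yields
$$\hat V-V_n=\langle\omega,\xi\rangle+o_P(n^{-1/2}).$$

We next bound $\sigma_n$ from below. The constant function $1$ belongs to $\mathcal H$, so (1) gives
$$|\langle w^0-\pi_a,1\rangle|\le\Delta+\Delta/\lambda_1=o_P(1).$$
Summing over $a$ shows that $\|\omega\|\ge\langle\omega,1\rangle=1+o_P(1)$. Hence $\sigma_n$ is bounded away from zero with probability tending to one.

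The base vectors of different actions have disjoint supports, so $|\omega_i\xi_i|\le1/\eta$. Given the design, the Berry–Esseen theorem bounds the Kolmogorov distance between $\sqrt n\langle\omega,\xi\rangle/\sigma_n$ and $\mathcal N(0,1)$ by $C/(\eta\sigma_n\sqrt n)$. This tends to zero in probability, which proves the claim. ∎

## Appendix D. Proof of Theorem 4

We use the conventions of Section IV-B. It suffices to bound the risk from below by each term separately.

### A. Preliminaries

**Lemma 7.** *Let $Q_0,\dots,Q_N$ be the laws of one observation in $N+1$ instances. Suppose that instances $1,\dots,N$ have a common value, at distance $\gamma$ from the value of instance $0$. Suppose also that the functions $S_j=dQ_j/dQ_0-1$, $j\ge1$, are orthogonal in $L^2(Q_0)$, with $\mathrm E_0S_j^2\le\log(1+N)/n$. Then every estimator has expected error at least $\gamma/4$ in one of the instances.*

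*Proof.* The $\chi^2$ divergence of $\frac1N\sum_{j\ge1}Q_j^n$ from $Q_0^n$ equals
$$\frac1{N^2}\sum_{j,j'}(1+\mathrm E_0S_jS_{j'})^n-1\le\frac{N(1+N)+N(N-1)}{N^2}-1=1.$$
The total variation distance is thus at most $1/2$. The expected errors under $Q_0^n$ and under the mixture therefore sum to at least $\gamma/2$. ∎

In the next three constructions, $A$ is a fair coin and instance $0$ has $\mu(1,\cdot)=1/2$. We write $X^{(j)}$ for coordinate $j$ of $X$, and put
$$\zeta=\min\{1,\log(1+D)/n\}.$$
The function $\frac12+\alpha(x^{(j)}-p)$ is an admissible reward for all $\alpha\in[0,\frac12]$ and $p\in[0,1]$.

### B. The term $n^{-1/2}$

Let $X$ be constant. In the single alternative, let $\mu(1,\cdot)=\frac12+\frac1{2\sqrt n}$. Then $\mathrm E_0S_1^2=1/(2n)$, and Lemma 7 gives the bound $1/(8\sqrt n)$.

### C. The term $(\log D)/n$

Let $p=\zeta/2$. In instance $0$, the coordinates are independent Bernoulli$(p)$ variables, independent of $A$. Instance $j\in\{1,\dots,D\}$ differs in two ways. Given $A=0$, coordinate $j$ is Bernoulli$((1-c)p)$. Also, $\mu(1,x)=\frac12+\frac12(x^{(j)}-p)$.

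The odds given $X$ are $1-c$ or $1+cp/(1-p)$, so (2) holds for all $U$. We have
$$S_j=(X^{(j)}-p)\Big[\mathbf 1\{A=1\}(2Y-1)-\mathbf 1\{A=0\}\frac c{1-p}\Big].$$
These functions are orthogonal, and $\mathrm E_0S_j^2\le3p/2\le\zeta$. Every alternative has value $\frac12-cp/4$. Lemma 7 gives the bound $c\zeta/32$.

### D. The term $\sqrt{(\log D)/(mn)}$

If $m\zeta>1$, then $\sqrt{\zeta/m}\le\zeta$ and the previous bound suffices. So assume $m\zeta\le1$, and let $p=1/(2m)$. All instances share the following law of $(X,A)$.

- Given $A=1$, the coordinates are independent Bernoulli$(p)$ variables.
- Given $A=0$, the context has this same law with probability $1-c$, and is the zero vector with probability $c$.

For $|U|\le m$, the odds in (2) equal
$$1-c+c\,\mathbf 1\{X_U=0\}(1-p)^{-|U|}.$$
Since $(1-p)^m\ge1/2$, condition (2) holds.

In instance $j$, let $\mu(1,x)=\frac12+\alpha(x^{(j)}-p)$ with $\alpha=\frac12\sqrt{m\zeta}$. Then
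$$S_j=2\alpha\,\mathbf 1\{A=1\}(2Y-1)(X^{(j)}-p).$$
These functions are orthogonal, and $\mathrm E_0S_j^2\le2\alpha^2p=\zeta/4$. Since $\mathrm EX^{(j)}=p-cp/2$, every alternative has value $\frac12-\frac c8\sqrt{\zeta/m}$. Lemma 7 gives the bound $\frac c{32}\sqrt{\zeta/m}$.

### E. The term $(n\log n)^{-\beta/k}$

We may assume that $n$ exceeds a large constant, since smaller $n$ are covered by part B. Let $K=\lceil2\log_2n\rceil$.

*Step 1: a signed measure with vanishing moments.* Consider the $K+3$ nodes $\mathcal Y=\{0,2,3\}\cup\{1^2,\dots,K^2\}$, and define
$$\nu_y=\frac{\prod_{y'\in\mathcal Y\setminus\{0\}}(-y')}{\prod_{y'\in\mathcal Y\setminus\{y\}}(y-y')}.$$
The sum $\sum_y\nu_yf(y)$ is a multiple of the divided difference of $f$ at these nodes. It therefore vanishes for polynomials of degree at most $K$. The divided difference of $1/(1+y)$ is $(-1)^{K+2}/\prod_y(1+y)$, so
$$\sum_y\frac{\nu_y}{1+y}=\prod_{y\ne0}\frac y{1+y}\ge\frac12e^{-\pi^2/6}.$$

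Direct computation gives $\nu_0=1$ and
$$|\nu_2|=3\prod_{i=1}^{K}\frac{i^2}{|i^2-2|},\qquad|\nu_3|=2\prod_{i=1}^{K}\frac{i^2}{|i^2-3|},$$
$$|\nu_{i^2}|=\frac{12\,(K!)^2}{(K-i)!\,(K+i)!\,|(i^2-2)(i^2-3)|}\le\frac{12}{|(i^2-2)(i^2-3)|}\quad(1\le i\le K).$$
Hence $\sum_y(1+y)|\nu_y|$ is bounded by an absolute constant.

Draw $y$ with probability proportional to $|\nu_y|$, and set $G=1+y$ and $\tau=\operatorname{sign}\nu_y$. For absolute constants $C_2,c_2>0$,
$$1\le G\le K^2+1,\quad\mathrm EG\le C_2,\quad\mathrm E[\tau/G]\ge c_2,\quad\mathrm E[\tau G^d]=0\ \ (0\le d\le K).\tag{8}$$

*Step 2: two priors.* Let $q=\lceil(150nK)^{1/k}\rceil$ and $J=q^k\asymp n\log n$. Divide $[0,1]^k$ into $J$ equal cubes. Let $z_1,\dots,z_J$ be their centers, padded with zeros in the other coordinates.

Place a smooth bump in each cube. For a sufficiently small $\alpha\asymp q^{-\beta}$, this extends any choice of values $\mu(1,z_j)\in[\frac12-\alpha,\frac12+\alpha]$ to an admissible reward function.

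Independently for each $j$, draw $(G_j,\tau_j)$ as above and an independent uniform sign $\epsilon_j$. Under the prior $\Pi_\pm$, put $\kappa=4n/J$ and
$$\Lambda(z_j,1)=\kappa G_j,\qquad\Lambda(z_j,0)=\kappa(G_j\pm c\tau_j\epsilon_j),\qquad\mu(1,z_j)=\tfrac12+\alpha\epsilon_j/G_j.$$
The law of $(X,A)$ is the measure $\Lambda$ divided by its total mass $|\Lambda|\ge4n$. Since $G_j\ge1$, condition (2) holds for all $U$.

*Step 3: the values are separated.* We have
$$V-\frac12=\alpha\,\frac{\sum_j(2\epsilon_j\pm c\tau_j/G_j)}{\sum_j(2G_j\pm c\tau_j\epsilon_j)}.$$
The numerator is a sum of $J$ bounded i.i.d. terms with mean $\pm c\,\mathrm E[\tau/G]$. The denominator is positive, with mean at most $2C_2J$. Apply Chebyshev's inequality to the numerator and Markov's inequality to the denominator. For a constant $c_3>0$ and large $n$,
$$\Pi_\pm\big(\pm(V-\tfrac12)\ge c_3\alpha\big)\ge0.9.\tag{9}$$

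*Step 4: the data distributions are close.* Suppose that a Poisson$(|\Lambda|)$ number of observations is drawn. The counts of $(X,A,Y)$ are sufficient, and they are independent Poisson variables given the instance. At $z_j$, their four means are
$$\kappa(G_j/2+\alpha\epsilon_j),\qquad\kappa(G_j/2-\alpha\epsilon_j),\qquad\kappa(G_j\pm c\tau_j\epsilon_j)/2\ \text{ (twice)}.$$
Their sum is at most $\bar\lambda=3\kappa K^2\le0.08K$.

Any monomial of degree at most $K$ in these means has the same expectation under both priors. Indeed, the terms affected by the sign contain an odd power of $\tau_j$, and these have mean zero by (8).

Expand the joint probability mass function of the four counts as a power series in the means. Summed over all outcomes, the absolute values of the terms of degree $d$ total at most $(2\bar\lambda)^d/d!$. The total variation distance between the two mixtures at $z_j$ is therefore at most
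$$\sum_{d>K}\frac{(2\bar\lambda)^d}{d!}\le\sum_{d>K}\Big(\frac{2e\bar\lambda}d\Big)^d\le2^{-K}.$$
The cells are independent under each prior. Hence the two full mixtures are within distance $J2^{-K}\le0.1$ for large $n$.

*Step 5: reduction to testing.* Let $\hat V$ be an estimator for $n$ observations, with worst-case expected error $\mathfrak R$. In the Poisson experiment, declare "$+$" if there are at least $n$ observations and $\hat V>1/2$ on the first $n$. Otherwise declare "$-$".

Since $|\Lambda|\ge4n$, fewer than $n$ observations occur with probability at most $0.1$. By (9) and Markov's inequality, the test errs with probability at most $0.2+\mathfrak R/(c_3\alpha)$ under each prior. By Step 4, the two error probabilities sum to at least $0.9$. Thus
$$\mathfrak R\ge c_3\alpha/4\asymp(n\log n)^{-\beta/k}.$$
Together with parts B–D, this proves Theorem 4. ∎

## Appendix E. Proof of Lemma 2

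Use the law of $(X,A)$ from Appendix D, part D, with $p=1/(2m)$. It has overlap of order $m$ for every $m$. Consider the following reward functions for action $1$:
$$\mu_0=\tfrac12,\qquad\mu_j=\tfrac12+\tfrac12(x^{(j)}-p)\quad(1\le j\le D),\qquad\bar\mu=\frac1D\sum_{j=1}^D\mu_j.$$
The functions $\mu_0,\dots,\mu_D$ are admissible. Let $\mathfrak R$ be the estimator's largest expected error among them. We first show that its error under $\bar\mu$ is at most $4\mathfrak R$.

The conditional bias $\mathrm E[\hat V\mid\text{design}]-V$ is affine in the reward function. By Jensen's inequality, its expected absolute value is at most $\mathfrak R$ under each of $\mu_0,\dots,\mu_D$. By convexity, the same holds under $\bar\mu$.

Write $|w|_2=(\sum_{i\ge1}w_i^2)^{1/2}$. Under $\mu_0$ the rewards are fair coins independent of the design, so Khintchine's inequality gives
$$\frac{\mathrm E|w|_2}{2\sqrt2}\le\mathrm E\Big|\sum_iw_i(Y_i-\tfrac12)\Big|\le2\mathfrak R.$$
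Under $\bar\mu$, the conditional standard deviation of $\hat V$ is at most $|w|_2/2$. Its expected error is therefore at most $(1+2\sqrt2)\mathfrak R\le4\mathfrak R$.

Now apply Lemma 7 to $\mu_0$ and the single alternative $\bar\mu$. With $\bar X=\frac1D\sum_jX^{(j)}$,
$$S_1=\mathbf 1\{A=1\}(2Y-1)(\bar X-p),\qquad\mathrm E_0S_1^2\le\frac p{2D}\le\frac1{4n}.$$
The two values differ by $cp/4=c/(8m)$. Hence $4\mathfrak R\ge c/(32m)$, as claimed. ∎
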